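# MultiRank: A Midpoint Proof of Uniqueness for Irreducible Tensors under the Jacobian Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper simplifies the proof of the theorem behind MultiRank, the co-ranking scheme of Ng, Li and Ye. The theorem says that irreducible transition probability tensors have a positive stationary distribution, which is unique if the Jacobian matrix of the MultiRank map does not have the eigenvalue 1 at any positive distribution. The known proof of uniqueness goes through Kellogg's theorem, and hence through degree theory. Under the same assumptions, we (i) prove uniqueness by expanding a product: the difference of two distinct solutions would be an eigenvector, for the eigenvalue 1, of the Jacobian at their midpoint; and (ii) prove positivity directly, so that the only result quoted is Brouwer's theorem, used once for existence. Separately, we (iii) show that the existence statement in turn implies Brouwer's theorem. The midpoint argument is classical for quadratic maps, and the contribution in (i) is its use in place of Kellogg's theorem.

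**Categories and Subject Descriptors:** G.1.5 [Numerical Analysis]: Roots of Nonlinear Equations; G.3 [Probability and Statistics]: Markov processes

**General Terms:** Theory

**Keywords:** MultiRank, transition probability tensors, quadratic maps, uniqueness of fixed points

## 1. INTRODUCTION

A ranking defined by a system of equations is meaningful only when the system determines it. For a single relation, the equations are linear and the theory of Markov chains settles this question. For several relations, Ng, Li and Ye [6] introduced MultiRank, in which the scores of objects and the scores of relations depend on each other through quadratic equations.

Their main result has two parts. If the transition probability tensors are irreducible, then a positive solution exists [6, Theorem 2]. If also 1 is not an eigenvalue of the Jacobian at any positive distribution, then the solution is unique [6, Theorem 3]. They obtain the second part by citing a theorem of Kellogg [5], whose proof counts fixed points by topological degree. One shows that there are finitely many fixed points, that they all have the same index, and that the indices add up to 1. Hu and Qi [4] write out this count for a closely related tensor equation.

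Our idea is that no count is needed, because the MultiRank map is quadratic. A chord of a parabola has the slope of the tangent at its midpoint, and the same holds in any dimension. Two solutions therefore produce an explicit point at which the Jacobian condition fails.

The paper makes three contributions. (i) We prove the uniqueness theorem under exactly its original assumptions, with no degree, homotopy, inverse function theorem or compactness argument. (ii) We prove positivity directly, and quote none of the results of [6]. Existence comes from Brouwer's theorem, as it does there. (iii) We explain why that step is left unchanged: any proof of the existence statement also yields Brouwer's theorem. The proof of the main result does not depend on (iii).

Section 2 fixes the notation, and Section 3 gives the midpoint identity. Section 4 contains the theorems and their proofs. Earlier work is compared in Section 5, an example is worked out in Section 6, and Section 7 discusses the reach of the method.

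## 2. PRELIMINARY

This section recalls the setting of [6]. There are $m$ objects, indexed by $i$ and $k$, and $n$ relations, indexed by $j$. A nonnegative tensor $\mathcal A=(a_{ikj})$ determines the transition probability tensors $\mathcal O$ and $\mathcal R$ by

$$o_{ikj}=\frac{a_{ikj}}{\sum_{l}a_{lkj}},\qquad r_{ikj}=\frac{a_{ikj}}{\sum_{l}a_{ikl}}.$$

A fraction with zero denominator is read as $1/m$ in $\mathcal O$ and as $1/n$ in $\mathcal R$. Thus both tensors are nonnegative, and

$$\sum_i o_{ikj}=1,\qquad \sum_j r_{ikj}=1. \tag{1}$$

For $\mathbf x,\mathbf x'\in\mathbb R^m$ and $\mathbf y\in\mathbb R^n$, put

$$(\mathcal O\mathbf x\mathbf y)_i=\sum_{k,j}o_{ikj}x_ky_j,\qquad (\mathcal R\mathbf x\mathbf x')_j=\sum_{i,k}r_{ikj}x_ix'_k.$$

**DEFINITION 1.** *A nonnegative tensor $(t_{ikj})$ is irreducible if, for every $j$, the matrix $(t_{ikj})_{i,k}$ is irreducible. That is, in the graph with an arc $k\to i$ whenever $t_{ikj}>0$, there is a walk of positive length from every vertex to every vertex.*

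Let $\Omega_m$ and $\Omega_n$ be the sets of probability vectors of lengths $m$ and $n$, and let $\Omega=\Omega_m\times\Omega_n$. As in [6], the boundary $\partial\Omega$ consists of the points of $\Omega$ with a zero coordinate. Hence $\Omega\setminus\partial\Omega$ is the set of positive points of $\Omega$.

## 3. THE PROPOSED APPROACH

The MultiRank values are the solutions $[\mathbf x,\mathbf y]\in\Omega$ of

$$\mathcal O\mathbf x\mathbf y=\mathbf x,\qquad \mathcal R\mathbf x\mathbf x=\mathbf y. \tag{2}$$

They are the fixed points in $\Omega$ of the map $T([\mathbf x,\mathbf y])=[\mathcal O\mathbf x\mathbf y,\mathcal R\mathbf x\mathbf x]$ on $\mathbb R^{m+n}$. In terms of the bilinear map

$$B([\mathbf x,\mathbf y],[\mathbf x',\mathbf y'])=[\mathcal O\mathbf x\mathbf y',\ \mathcal R\mathbf x\mathbf x'],$$

we have $T(\mathbf w)=B(\mathbf w,\mathbf w)$. The Jacobian matrix of $T$, which is the block matrix displayed in [6], therefore acts by $DT(\mathbf w)\mathbf h=B(\mathbf w,\mathbf h)+B(\mathbf h,\mathbf w)$. Expanding gives

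$$T(\mathbf w\pm\mathbf h)=T(\mathbf w)\pm DT(\mathbf w)\mathbf h+T(\mathbf h).$$

Subtract the two equations, and take $\mathbf w=(\mathbf u+\mathbf v)/2$ and $\mathbf h=(\mathbf u-\mathbf v)/2$. We obtain the *midpoint identity*

$$T(\mathbf u)-T(\mathbf v)=DT\Big(\frac{\mathbf u+\mathbf v}{2}\Big)(\mathbf u-\mathbf v). \tag{3}$$

## 4. THEORETICAL ANALYSIS

We now prove Theorems 1–3 of [6], keeping their numbers. Throughout, $\mathcal O$ and $\mathcal R$ are the tensors of Section 2.

**THEOREM 1.** *$T$ maps $\Omega$ into $\Omega$.*

PROOF. For $[\mathbf x,\mathbf y]\in\Omega$, the vectors $\mathcal O\mathbf x\mathbf y$ and $\mathcal R\mathbf x\mathbf x$ are nonnegative. By (1), their coordinate sums are $\sum_{k,j}x_ky_j=1$ and $\sum_{i,k}x_ix_k=1$. □

Brouwer's fixed point theorem states that a continuous map of a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.

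**THEOREM 2.** *If $\mathcal O$ and $\mathcal R$ are irreducible, then (2) has a solution in $\Omega$, and every solution in $\Omega$ is positive.*

PROOF. A solution exists by Theorem 1 and Brouwer's theorem. Given any solution $[\mathbf x,\mathbf y]\in\Omega$, choose $j$ with $y_j>0$. Since $x_i\ge o_{ikj}x_ky_j$, positivity passes from $x_k$ to $x_i$ along every arc of the $j$th graph of $\mathcal O$. Some $x_k$ is positive, so all are. Now, for every $j$, some $r_{ikj}$ is positive by irreducibility, and $y_j\ge r_{ikj}x_ix_k>0$. □

**THEOREM 3.** *If $\mathcal O$ and $\mathcal R$ are irreducible, and 1 is not an eigenvalue of $DT(\mathbf w)$ for any $\mathbf w\in\Omega\setminus\partial\Omega$, then the solution of (2) in $\Omega$ is unique.*

PROOF. Let $\mathbf u,\mathbf v\in\Omega$ be solutions. They are positive by Theorem 2, so their midpoint $\mathbf w$ lies in $\Omega\setminus\partial\Omega$. By (3),

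$$DT(\mathbf w)(\mathbf u-\mathbf v)=T(\mathbf u)-T(\mathbf v)=\mathbf u-\mathbf v.$$

Since 1 is not an eigenvalue of $DT(\mathbf w)$, we get $\mathbf u=\mathbf v$. □

This completes the proof of the main result of [6].

### 4.1 Why Brouwer's Theorem Remains

One might hope that the special form of (2) makes existence easier than Brouwer's theorem. The following complement, which is not used elsewhere, shows that it does not. Its proof adapts Bernstein's probabilistic proof of the Weierstrass approximation theorem [2].

**PROPOSITION 4.** *Let $f:\Omega_n\to\Omega_n$ be continuous, and let $\varepsilon>0$. There are an integer $m$ and a positive $m\times m\times n$ tensor $\mathcal A$ such that every solution $[\mathbf x,\mathbf y]\in\Omega$ of (2) satisfies $\|\mathbf y-f(\mathbf y)\|_1<\varepsilon$.*

PROOF. Fix $N\ge2$, and put $\delta=N^{-2}$ and $g_j=(1-1/N)f_j+1/(Nn)$. An object consists of a word of length $N$ over $\{1,\dots,n\}$ and a clock value modulo $N$, so $m=Nn^N$. Let $\phi(k)\in\Omega_n$ list the relative frequencies of the letters in the object $k$. Let $\sigma_j$ delete the first letter, append $j$, and advance the clock by one. Define

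$$a_{ikj}=g_j(\phi(k))\Big((1-\delta)\,1_{\{i=\sigma_j(k)\}}+\frac{\delta}{m}\Big)>0.$$

Then $o_{ikj}$ is the factor in large parentheses. Also $r_{ikj}=g_j(\phi(k))$, unless the clock of $i$ is one ahead of the clock of $k$.

Let $[\mathbf x,\mathbf y]\in\Omega$ solve (2). Then $\mathbf x$ is stationary for the following Markov chain: with probability $\delta$ jump to a uniformly chosen object, and otherwise apply $\sigma_j$ with $j$ drawn from $\mathbf y$. Let $X$ and $X'$ be independent objects with distribution $\mathbf x$.

The clock of $X$ is uniform, because one step of the chain rotates the deviation of its distribution from uniform and multiplies it by $1-\delta$. So the clock of $X'$ is one ahead of that of $X$ with probability $1/N$. The second equation of (2) says that $y_j=\mathbb E\,r_{X',X,j}$. Since $\|g-f\|_1\le 2/N$ at every point,

$$\|\mathbf y-\mathbb E f(\phi(X))\|_1\le \|\mathbf y-\mathbb E g(\phi(X))\|_1+\frac2N\le\frac4N. \tag{4}$$

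Next, regard $X$ as the state of the stationary chain after $N$ steps. A jump occurs during these steps with probability at most $1/N$. Given that none occurs, the letters of $X$ are independent with distribution $\mathbf y$, and the mean of $\|\phi(X)-\mathbf y\|_2^2$ is $\sum_j y_j(1-y_j)/N\le1/N$. Squared distances in $\Omega_n$ are at most 2, so

$$\mathbb E\|\phi(X)-\mathbf y\|_2^2\le\frac3N. \tag{5}$$

By uniform continuity, there is $\eta>0$, independent of $N$, such that $\|f(\mathbf p)-f(\mathbf q)\|_1\le\varepsilon/2$ whenever $\|\mathbf p-\mathbf q\|_2\le\eta$. From (4), (5) and Markov's inequality,

$$\|\mathbf y-f(\mathbf y)\|_1\le\frac4N+\frac\varepsilon2+\frac{6}{N\eta^2}.$$

This is less than $\varepsilon$ for large $N$. □

A positive $\mathcal A$ gives irreducible $\mathcal O$ and $\mathcal R$. The statement of Theorem 2 therefore supplies such a $\mathbf y$ for every $\varepsilon$, and any limit point as $\varepsilon\to0$ is fixed by $f$. This is Brouwer's theorem for the simplex.

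## 5. RELATED WORK

Theorems 1–3 are due to Ng, Li and Ye [6], and we follow them in using Brouwer's theorem. They prove positivity by contradiction, with an estimate over the sets of nonzero coordinates. We use instead the familiar propagation along arcs from Perron–Frobenius theory. For uniqueness they verify the hypotheses of Kellogg's theorem [5].

Hu and Qi [4, Theorem 2] prove the analogous criterion for a single irreducible transition probability tensor of any order. After positivity, their proof has three steps. The inverse function theorem and compactness show that there are finitely many fixed points. Excision and a homotopy show that their indices agree. A second homotopy shows that the total index is 1. For a quadratic map, identity (3) replaces all three steps, together with the construction of the index itself.

The midpoint argument is not ours. It is the standard short proof, usually attributed to Oda, of Wang's theorem [7] that the Jacobian conjecture holds in degree two; see [1]. For stochastic tensors, the closest work is that of Fasino and Tudisco [3, Theorem 6.1]. They use the same identity to compute the 1-norm Lipschitz constant of $\mathbf x\mapsto\mathcal P\mathbf x\mathbf x$, and deduce uniqueness and convergence when that constant is below 1. We apply the identity to the fixed points themselves and take no norms, which is why the eigenvalue condition suffices. We know of no earlier proof of the MultiRank theorem along these lines.

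## 6. AN EXAMPLE

In this section we check that the assumptions of Theorem 3 can hold when $T$ is not a contraction in any metric.

**Tensor construction.** Let $m=2$, and let every slice of $\mathcal A$ be $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Every slice of $\mathcal O$ is then $S$, and every entry of $\mathcal R$ is $1/n$, so both tensors are irreducible. Write $s(\cdot)$ for the coordinate sum and $\mathbf e$ for the uniform vector in $\Omega_n$. At any $[\mathbf x,\mathbf y]\in\Omega$,

$$T([\mathbf x,\mathbf y])=[S\mathbf x,\mathbf e],\qquad DT([\mathbf x,\mathbf y])[\mathbf p,\mathbf q]=[S\mathbf p+s(\mathbf q)S\mathbf x,\ 2s(\mathbf p)\mathbf e].$$

**Results and discussion.** Suppose that the Jacobian fixes $[\mathbf p,\mathbf q]$. Summing the first block gives $s(\mathbf q)=0$. The second block then gives $s(\mathbf p)=0$ and $\mathbf q=\mathbf 0$. Finally, $S\mathbf p=\mathbf p$ and $s(\mathbf p)=0$ force $\mathbf p=\mathbf 0$. So Theorem 3 applies, and the unique solution is $[(1/2,1/2),\mathbf e]$.

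However, $T$ exchanges the points $[(1,0),\mathbf e]$ and $[(0,1),\mathbf e]$, so it is not a contraction. The MultiRank algorithm, started at either point, also alternates between them. Thus the assumptions of Theorem 3 do not guarantee that the algorithm converges to the solution, even along a subsequence. The informal convergence remark that follows that theorem in [6] needs a further assumption, and we do not claim it.

## 7. CONCLUDING REMARKS

We have proved the existence and uniqueness theorems of MultiRank under their original assumptions, with one algebraic identity in place of Kellogg's theorem. Two remarks describe the reach of the argument.

(i) The proof also gives an error bound. Under the assumptions of Theorem 3, let $\bar{\mathbf z}$ be the solution and let $\mathbf z\in\Omega$. Identity (3) gives

$$\mathbf z-\bar{\mathbf z}=\Big(I-DT\Big(\frac{\mathbf z+\bar{\mathbf z}}2\Big)\Big)^{-1}\big(\mathbf z-T(\mathbf z)\big).$$

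These midpoints form a compact subset of $\Omega\setminus\partial\Omega$, so the inverses are bounded. Hence there is a constant $C$, depending on the tensors, with $\|\mathbf z-\bar{\mathbf z}\|_1\le C\|\mathbf z-T(\mathbf z)\|_1$ throughout $\Omega$.

(ii) Identity (3) holds for all polynomial maps of degree at most two, so it also gives the uniqueness in [4, Theorem 2] for tensors of order three. It fails in higher degree. Our proof therefore does not cover the higher-order variants mentioned in Sections 6.3 and 7 of [6], which lie outside that paper's Theorems 1–3.
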